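# A Polynomial-Time Screening Rule for Ising Models with Arbitrary Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a screening rule that splits an Ising model into nearly independent blocks without any assumption on its graph, couplings, or fields. The rule uses $\tilde O(p^3/\varepsilon^2)$ independent samples of the $p$ variables and runs in polynomial time. With high probability, it never joins two connected components, and the model is within total variation distance $\varepsilon$ of a product over the returned blocks. Every method needs $\Omega(p^{3/2}/\varepsilon^2)$ samples for this task. On some models with very large couplings, exact $\ell_1$-regularized maximum likelihood needs exponentially many, however it is tuned. The rule extends to Markov random fields of any fixed order with known features. The task remains tractable for Ising models after conditioning on $O(\log p)$ variables, but not after conditioning on an arbitrary set, provided that lossy functions exist.

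## 1 Introduction

Screening rules break a large graphical model into pieces that can be studied separately. For the graphical lasso, the pieces are obtained by thresholding sample covariances [Witten et al., 2011, Mazumder and Hastie, 2012]. Kuang et al. [2017] proved that thresholding also gives the blocks of the $\ell_1$-regularized Ising maximum likelihood estimator, although no efficient algorithm is known for the estimator itself.

These results describe an estimator. An analyst who goes on to treat the blocks separately needs a statement about the distribution: the blocks should be close to independent, and unrelated variables should not have been grouped together. Table 1 lists the available routes to such a statement.

Table 1: Routes to the block structure of an Ising model, at accuracy $\varepsilon$

| Route | Samples $n$ | Time |
|---|---|---|
| Estimate the edges node by node | exponential in the width | $\mathrm{poly}(n,p)$ |
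| Threshold covariances | $O(\lVert\theta\rVert_1^2\,\varepsilon^{-4}\log p)$ | $\mathrm{poly}(n,p)$ |
| Estimate the density, then search all cuts | $\mathrm{poly}(p/\varepsilon)$ | exponential |
| This paper | $\tilde O(p^3/\varepsilon^2)$ | $\mathrm{poly}(p/\varepsilon)$ |

The guarantees for node-wise methods deteriorate at least exponentially with the width, the largest total weight at a node [Bresler, 2015, Vuffray et al., 2016, Klivans and Meka, 2017]. Exponential growth is unavoidable for edge recovery [Santhanam and Wainwright, 2012]. The bound for thresholding follows from the argument that Daskalakis et al. [2019] use for independence testing. It is of order $p^4\varepsilon^{-4}\log p$ for dense models with couplings of constant size, and it grows without limit as the couplings grow. Density estimation needs no bound on the couplings [Devroye et al., 2020], but it is not known to be efficient. Efficient methods that avoid such a bound restrict the graph, for example to trees or thin junction trees [Narasimhan and Bilmes, 2004, Chechetka and Guestrin, 2007, Daskalakis and Pan, 2021].

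This leaves a basic question: *can the blocks of every Ising model be found in polynomial time?* We show that they can, up to the unavoidable freedom to split along cuts that are nearly independent.

- We give a rule whose sample size and running time do not depend on the parameters at all (Theorem 1). It extends to Potts and higher-order models, and its sample bound also covers continuous variables with unknown, arbitrarily heavy-tailed node potentials (Theorem 5).
- We show that the rule cannot be replaced by moment thresholding (Theorem 2), and that its dependence on $\varepsilon$ is optimal up to logarithms (Theorem 3). Under a standard cryptographic assumption, it has no analogue for general conditional independence (Theorem 4).

The main text explains the results, and the supplement contains all proofs.

## 2 Notation and Background

### 2.1 Ising Models

Let $V=\{1,\dots,p\}$ with $p\ge2$. An Ising model is a law on $\{-1,1\}^V$ of the form

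$$P(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$

All parameters are arbitrary real numbers, and $\theta$ denotes the vector of couplings $\theta_{ij}$. The graph of the model has an edge wherever $\theta_{ij}\ne0$. We write $P_A$ for the marginal of $X_A$ and $\mathrm{TV}$ for total variation distance.

### 2.2 Blockwise Structure

A *cut* is a subset $g\subseteq V$. It is *independent* if $X_g$ and $X_{V\setminus g}$ are independent.

**Definition 1.** A partition $\Pi$ of $V$ is *safe* if no block meets both sides of an independent cut. It is *$\varepsilon$-complete* if $\mathrm{TV}(P,\bigotimes_{C\in\Pi}Q_C)\le\varepsilon$ for some laws $Q_C$ on the blocks.

For an Ising model, safety means that every block lies inside one connected component. We cannot demand the components themselves, since an edge may be arbitrarily weak. Any coarsening of an $\varepsilon$-complete partition is $\varepsilon$-complete.

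Let $Q=\bigotimes_CP_C$. Then $\log(P/Q)$ consists of the interactions between blocks and of terms that involve one block each. The latter have the same mean under $P$ and $Q$, so

$$\mathrm{KL}(P\Vert Q)+\mathrm{KL}(Q\Vert P)=\sum_{i<j\text{ in different blocks}}\theta_{ij}\,\mathrm{Cov}(X_i,X_j).$$

Thresholding at a level of order $\varepsilon^2/\lVert\theta\rVert_1$ and applying Pinsker's inequality gives the second row of Table 1. The difficulty is to remove the factor $\theta_{ij}$.

### 2.3 Swapping Two Samples

A *pair* $\xi=(x,x')$ consists of two independent samples and has law $\mu=P\otimes P$. For a cut $g$, let $g\xi$ be the pair obtained by exchanging $x_i$ and $x_i'$ for all $i\in g$. If $g$ is independent, then $g\xi$ also has law $\mu$. For an Ising model and any cut,

$$\frac{\mu(\xi)}{\mu(g\xi)}=e^{\langle\theta,Z(\xi,g)\rangle},\tag{1}$$

where $Z_{ij}(\xi,g)=(x_i-x_i')(x_j-x_j')$ if $g$ separates $i$ from $j$, and $Z_{ij}=0$ otherwise.

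The fields and the partition function cancel in (1). Telling a real pair from a swapped one is therefore a correctly specified logistic regression. This cancellation is the basis of the pairwise likelihoods of Liang and Qin [2000] and Yang et al. [2018].

## 3 The Screening Rule

### 3.1 Main Results

**Theorem 1.** Let $\varepsilon,\delta\in(0,1/2)$. Algorithm 1 draws

$$O\Big(\frac{p^3}{\varepsilon^2}\log^2\frac{p}{\varepsilon\delta}\Big)$$

independent samples and uses $\mathrm{poly}(p,1/\varepsilon,\log(1/\delta))$ bit operations. For every Ising model, its output is safe and $\varepsilon$-complete with probability at least $1-\delta$. The safety guarantee holds for every distribution on $\{-1,1\}^V$.

The algorithm is given no information about the parameters, and it does not need to estimate them accurately.

### 3.2 Normalized Moments

Let $\Pi$ be the current partition and $G$ the collection of all unions of its blocks. Given pairs $\xi_1,\dots,\xi_{N_0}$, draw $g_1,\dots,g_{N_0}$ independently and uniformly from $G$. Choose $\beta$ to minimize, within additive error 1, the unpenalized loss

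$$\mathcal L(\beta)=\sum_{k=1}^{N_0}\log\big(1+e^{-\langle\beta,Z(\xi_k,g_k)\rangle}\big).\tag{2}$$

For each set $e=\{C,C'\}$ of two distinct blocks, define

$$h_e(\xi)=\frac12\sum_{i\in C,\,j\in C'}\beta_{ij}(x_i-x_i')(x_j-x_j'),$$

with $\beta_{ji}=\beta_{ij}$, and normalize:

$$\kappa(\xi)=\Big(\sum_eh_e(\xi)^2\Big)^{1/2},\qquad f_e(\xi)=\frac{h_e(\xi)}{1+\lfloor\kappa(\xi)\rfloor}.\tag{3}$$

On $N$ fresh pairs $\xi'_k$, the screening rule *flags* $e$ if

$$\Big(\sum_{k=1}^Nf_e(\xi'_k)\Big)^2>2\ell\sum_{k=1}^Nf_e(\xi'_k)^2.\tag{4}$$

For singleton blocks, the mean of $h_{\{i,j\}}$ is $\beta_{ij}\mathrm{Cov}(X_i,X_j)$, so (4) is a relative of covariance thresholding. For larger blocks, the fitted $\beta$ selects the linear combination in which to look for dependence. The normalization prevents rare, very large values from hiding that dependence.

### 3.3 Blockwise Merging

The parameters $N_0,N,R,\ell$ are specified in A.1.

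---

**Algorithm 1** Blockwise Merging

1. **Input:** independent samples, $\varepsilon$, $\delta$.
2. Let $\Pi$ be the partition into singletons. Set aside $N_0$ pairs for fitting.
3. Repeat steps 4 to 6 for $R$ rounds.
4. If this is the first round with the current $\Pi$, draw new cuts $g_k$ and fit $\beta$ by (2).
5. Draw $N$ fresh pairs and apply (4) to every $e$.
6. Merge the blocks along all flagged $e$.
7. **Return** $\Pi$.

---

Safety comes from symmetry. If $C$ and $C'$ lie in different components, swapping the component of $C$ negates $f_e$ and preserves $\mu$. Then (4) is a valid sign test in the sense of Efron [1969], whatever $\beta$ is.

Completeness has two steps. We prove that if random swaps noticeably change $\mu$, then some single $f_e$ has an inverse-polynomial signal-to-noise ratio, uniformly in $\theta$. If they do not, then $P$ is close to a product. This second step is the product test of Harrow and Montanaro [2013], applied to the vector $\sqrt P$.

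## 4 Applications

### 4.1 Exact Recovery and Blockwise Learning

**Corollary 1.** Let $P$ be an Ising model.

(a) Suppose that, for every cut that splits a connected component, $P$ is at distance more than $\varepsilon$ from all laws for which that cut is independent. Then Algorithm 1 returns the connected components with probability at least $1-\delta$.

(b) If every component has at most $k$ nodes, then in time $\mathrm{poly}(p,2^k,1/\varepsilon,\log(1/\delta))$ one can output a product of probability tables that is within distance $\varepsilon$ of $P$, with probability at least $1-\delta$.

Part (b) covers the setting of many moderate-size clusters that motivated Kuang et al. [2017]. Clusters of logarithmic size can be learned in polynomial time however strong the couplings and fields are.

### 4.2 Small Separators

Given $S\subset V$, the *conditional block problem* asks for a partition of $V\setminus S$ with two properties. Each block lies in one component of the graph with $S$ deleted. In addition, $P$ is within distance $\varepsilon$ of a law under which the blocks are conditionally independent given $X_S$.

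**Corollary 2.** For every Ising model, the conditional block problem can be solved with probability at least $1-\delta$ in time $\mathrm{poly}(p,2^{|S|},1/\varepsilon,\log(1/\delta))$.

## 5 Limits of Screening

### 5.1 Moment Thresholding

Let $\Pi_\lambda$ consist of the components of the graph that joins $i$ and $j$ when the empirical mean of $X_iX_j$ exceeds $\lambda$ in absolute value. By Theorem 1 of Kuang et al. [2017], $\Pi_\lambda$ is the block structure of the zero-field $\ell_1$-regularized maximum likelihood estimator.

**Theorem 2.** Let $m\ge2$.

(a) For every odd $r\ge3$, there are zero-field Ising models $P^0,P^1$ on $A\cup B$, where $|A|=|B|=rm$, with the following properties. The cut $A$ is independent under $P^0$. The law $P^1$ is at distance more than $1/4$ from every law for which $A$ is independent. On every set of fewer than $r$ variables, the marginals of $P^0$ and $P^1$ are within distance $4^{-m}$.

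(b) There is a zero-field Ising model on $p=36m$ nodes for which the following holds with $n\le4^m/(189m^2)$ samples. With probability at least $2/3$, there is no $\lambda>0$ such that $\Pi_\lambda$ is both safe and $1/4$-complete.

These models have exponentially large couplings, as the identity in Section 2.2 requires for (b). Part (a) shows that inverse-polynomial approximations to all marginals of order $o(p/\log p)$ are also insufficient.

### 5.2 Sample Size

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for even $p$ and $\varepsilon\le c$. A method whose output is safe and $\varepsilon$-complete with probability at least $0.9$ on every zero-field Ising model needs at least $cp^{3/2}/\varepsilon^2$ samples.

### 5.3 Large Separators

We say that *lossy functions exist* if Boolean circuits with $m$ inputs can be efficiently sampled in two computationally indistinguishable modes. In one mode the circuit is injective, and in the other its image has at most $2^{m-2}$ points. The decisional Diffie–Hellman assumption implies that they exist [Peikert and Waters, 2008].

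**Theorem 4.** If lossy functions exist, no $\mathrm{poly}(p)$-time algorithm solves the conditional block problem with $\varepsilon=1/4$ and success probability $2/3$ for all Ising models and all sets $S$.

## 6 Generalization

Let $\phi=(\phi_1,\dots,\phi_D)$ be known real features, each depending on a known set of at most $t\ge2$ coordinates of $x\in\mathbb R^p$. An *order-$t$ model* is a probability law

$$P(dx)\propto e^{\langle\theta,\phi(x)\rangle}\prod_{i\in V}\nu_i(dx_i),\tag{5}$$

where $\theta$ and the $\sigma$-finite measures $\nu_i$ are unknown and arbitrary. This includes Potts, Gaussian, Poisson, and mixed graphical models. No moment of $P$ needs to be finite.

**Theorem 5.** Let $\varepsilon,\delta\in(0,1/2)$. For every order-$t$ model, an extension of Algorithm 1 returns a safe, $\varepsilon$-complete partition with probability at least $1-\delta$. Its sample size is

$$O\Big(\frac{p(D+p^2)}{\varepsilon^2}\log^2\frac{pD}{\varepsilon\delta}\Big)\ \text{ for }t\le3,\qquad\frac{p^{O(t)}D}{\varepsilon^2}\log^2\frac{pD}{\varepsilon\delta}\ \text{ for all }t.$$

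It solves at most $p$ logistic regressions. If the features are integer-valued and efficiently computable, its running time is polynomial in these sample bounds and the bit length of the feature values.

For $t\ge4$, a detected interaction among four blocks need not place them in one component. It shows only that each component contains an even number of them. The extension therefore accumulates parity constraints on the independent cuts. Bouland et al. [2025] use this hidden-subgroup view to locate product cuts from copies of a quantum state. Here the constraints must be found from classical samples.

A running time of $p^{o(t)}$ for binary models would give an algorithm of the same speed for learning $t$-sparse parities with noise (see Klivans and Meka [2017] for the encoding).

## 7 Conclusion

Every Ising model can be divided into safe, nearly independent blocks in polynomial time, although moment thresholding can need exponentially many samples to do so. The optimal exponent of $p$ in the sample size lies between $3/2$ and $3$ and remains open. Our results are theoretical, and the constants have not been optimized. Completeness relies on a correctly specified model, so a version that tolerates contamination would be valuable.

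# Supplement

## A Auxiliary Results

### A.1 Setup and Parameters

We use notation that also serves for Theorem 5. Cuts form a group under symmetric difference, and $G$ is a subgroup. Put $\chi_e(g)=-1$ if $g$ contains exactly one of the two blocks in $e$, and $\chi_e(g)=1$ otherwise. Merging along $e$ replaces $G$ by the kernel of $\chi_e$.

Write $u_\beta(\xi,g)=\langle\beta,Z(\xi,g)\rangle$, and let $\mathbb E_g$ average over uniform $g\in G$. Besides (1), the proof uses three properties.

- **(P1)** The $\chi_e$ are distinct nontrivial characters of $G$, and there are at most $M$ of them.
- **(P2)** For $g\in G$, we have $h_e(g\xi)=\chi_e(g)h_e(\xi)$ and $u_\beta(\xi,g)=\sum_eh_e(\xi)(1-\chi_e(g))$.
- **(P3)** For every $\xi$, we have $\mathbb E_g|u_\beta|^3\le\Gamma(\mathbb E_gu_\beta^2)^{3/2}$, where $\Gamma\ge2$.

For Ising models, (P1) and (P2) are immediate with $M=\binom p2$. The function $g\mapsto u_\beta$ has degree at most two in independent signs, one for each block. Bonami's inequality $\mathbb Eu^4\le81(\mathbb Eu^2)^2$ [O'Donnell, 2014] and Cauchy–Schwarz give (P3) with $\Gamma=9$.

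Let $D$ be the dimension of $\beta$. For Ising models, $D=\binom p2$, and we take $\alpha=\varepsilon^2/4$. Set

$$R=4p+\Big\lceil8\log\frac3\delta\Big\rceil,\quad\ell=\Big\lceil\log\frac{6RM}\delta\Big\rceil,\quad N=\Big\lceil\frac{2^{13}\Gamma^2M\ell}\alpha\Big\rceil,\quad\eta=\frac{\alpha}{256\Gamma\sqrt M}.$$

Let $N_0$ be the least power of two such that

$$256\big(D\log(2N_0^2+1)+p^2+\log(6/\delta)+2\big)\le\eta N_0.$$

The algorithm draws $2(N_0+RN)$ samples, which gives the bound in Theorem 1.

Below, $\mathbb E$ averages over independent $\xi\sim\mu$ and uniform $g\in G$. We identify $\mu$ with its density relative to the product base measure, which swaps preserve. Define

$$\tau_\beta=\tanh(u_\beta/2),\qquad\Delta(G)=\mathbb E\tau_\theta^2.$$

By (1),

$$\tau_\theta(\xi,g)=\frac{\mu(\xi)-\mu(g\xi)}{\mu(\xi)+\mu(g\xi)}.\tag{6}$$

If $F$ is bounded and $F(g\xi,g)=-F(\xi,g)$, the change of variables $\xi\mapsto g\xi$ gives

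$$\mathbb EF=\mathbb E[F\tau_\theta].\tag{7}$$

### A.2 The Fitted Regression

The first lemma is a bracketing argument in the style of Wong and Shen [1995]. It needs no bound on $\theta$ or $Z$.

**Lemma 1.** Fix $G$ and $\delta'\in(0,1)$, and let $\Lambda=D\log(2N_0^2+1)+\log(1/\delta')$. With probability at least $1-2\delta'$, every $\beta$ with $\mathcal L(\beta)\le\mathcal L(\theta)+1$ satisfies

$$\mathbb E(\tau_\beta-\tau_\theta)^2\le256(\Lambda+2)/N_0.$$

*Proof.* Write $n=N_0$, $Z_k=Z(\xi_k,g_k)$, $q_\beta(z)=1/(1+e^{-\langle\beta,z\rangle})$, and $d_\beta=(q_\beta-q_\theta)^2$. The function $d_\beta$ is even in $z$, lies in $[0,1]$, and equals $(\tau_\beta-\tau_\theta)^2/4$.

*A finite cover.* Given at most $2n$ points $z$, classify $\beta$ by the truth values of $q_\beta(z)\ge j/n$ for $1\le j<n$. These are at most $2n^2$ affine inequalities in $\mathbb R^D$, so there are at most $(2n^2+1)^D$ classes. Choose a representative $\beta_0$ of each. Within a class, $|q_\beta-q_{\beta_0}|\le1/n$ and $|d_\beta-d_{\beta_0}|\le2/n$ at the given points and their negatives.

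*Error on the sample.* Condition on the sets $\{Z_k,-Z_k\}=\{\pm z_k\}$. By (1), the signs are independent with probabilities $q_\theta(\pm z_k)$. If $z_k=0$, use a fair auxiliary sign. For a representative, put $\bar q=q_{\beta_0}+1/n$. With sums over the two points $\pm z_k$, Cauchy–Schwarz gives

$$\sum(\sqrt{\bar q}-\sqrt{q_\theta})^2\ge\frac{(\sum|\bar q-q_\theta|)^2}{2\sum(\bar q+q_\theta)}\ge\frac{d_{\beta_0}(z_k)}2.$$

Hence $\sum\sqrt{\bar qq_\theta}\le1+1/n-d_{\beta_0}(z_k)/4$. The conditional mean of $\prod_k\sqrt{\bar q(Z_k)/q_\theta(Z_k)}$ is therefore at most $\exp(1-\frac14\sum_kd_{\beta_0}(z_k))$.

This product is at least $e^{-1/2}$ if the class contains a $\beta$ with $\mathcal L(\beta)\le\mathcal L(\theta)+1$. Apply Markov's inequality and a union bound to the classes with $\sum_kd_{\beta_0}(z_k)>4\Lambda+6$. Except with probability $\delta'$, every such $\beta$ satisfies

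$$\sum_kd_\beta(Z_k)\le y:=4\Lambda+8.$$

*Error in the population.* Let $\mathcal B$ be the event that some $\beta$ has $\sum_kd_\beta(Z_k)\le y$ and $n\mathbb Ed_\beta>16y$. For such a $\beta$, an independent sample $Z'_1,\dots,Z'_n$ has $\sum_kd_\beta(Z_k')\ge8y$ with probability at least $1/2$, by Chebyshev's inequality.

Form the classes on all $2n$ points. For the representative of $\beta$, let $a_k=d_{\beta_0}(Z'_k)-d_{\beta_0}(Z_k)$ and $b_k=d_{\beta_0}(Z'_k)+d_{\beta_0}(Z_k)$. Then

$$\sum_k(a_k-b_k/2)\ge\tfrac12(8y-2)-\tfrac32(y+2)\ge y.$$

Exchanging $Z_k$ and $Z_k'$ at random preserves their joint law and the classes, and gives the $a_k$ independent fair signs. Since $a_k^2\le b_k$, the exponential of the left side has mean at most 1 for each representative. Thus $\Pr(\mathcal B)\le2(2n^2+1)^De^{-y}\le\delta'$. Outside the two bad events, $4\mathbb Ed_\beta\le64y/n$. $\square$

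### A.3 Dependence Is Visible in One Normalized Moment

**Lemma 2.** If $\Delta(G)\ge\alpha$ and $\mathbb E(\tau_\beta-\tau_\theta)^2\le\eta$, then some $e$ has $\mathbb Ef_e^2>0$ and

$$\frac{(\mathbb Ef_e)^2}{\mathbb Ef_e^2}\ge\frac{\alpha}{256\Gamma^2M}.$$

*Proof.* Write $u=u_\beta$, $b=1+\lfloor\kappa\rfloor$, and $\rho(\xi)^2=\mathbb E_gu^2$. By (P1) and (P2), $b$ is invariant under $G$, and

$$\mathbb E_gu=\sum_eh_e,\qquad\rho^2=\Big(\sum_eh_e\Big)^2+\kappa^2,\qquad|u|\le2\sqrt M\kappa.$$

In particular, $\max(1,\kappa)\le b\le1+\rho$. Define

$$I=\mathbb E[u\tau_\beta/b],\qquad W=\mathbb E\min(1,\rho^2).$$

We first bound $I$ from below. The inequality $\tanh y\ge y/(1+y)$ for $y\ge0$ gives

$$u\tau_\beta\ge\frac{u^2}{2+|u|}.\tag{8}$$

For $\rho>0$, Cauchy–Schwarz and (P3) give

$$\mathbb E_g\frac{u^2}{2+|u|}\ge\frac{\rho^4}{2\rho^2+\mathbb E_g|u|^3}\ge\frac{\rho^2}{\Gamma(1+\rho)}.$$

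Dividing by $b\le1+\rho$ and averaging shows that $I\ge W/(4\Gamma)$. Moreover,

$$W\ge\mathbb E\tau_\beta^2\ge(\sqrt\alpha-\sqrt\eta)^2\ge\alpha/4.$$

Hence $I\ge\alpha/(16\Gamma)$, which implies $\eta\le I/(16\sqrt M)$.

Next we pass from $\tau_\beta$ to $\tau_\theta$. Since $(2+|u|)/b\le4\sqrt M$, inequality (8) gives $\mathbb E[u^2/b^2]\le4\sqrt MI$. The function $u/b$ is bounded and changes sign under $\xi\mapsto g\xi$. By (7) and Cauchy–Schwarz,

$$\sum_e\mathbb Ef_e=\mathbb E[u/b]=\mathbb E[u\tau_\theta/b]\ge I-\big(4\sqrt MI\eta\big)^{1/2}\ge I/2.$$

Finally, $\sum_e\mathbb Ef_e^2=\mathbb E[\kappa^2/b^2]\le W$. Summing over those $e$ with $\mathbb Ef_e^2>0$, we obtain

$$\sum_e\frac{(\mathbb Ef_e)^2}{\mathbb Ef_e^2}\ge\frac{I^2}{4W}\ge\frac I{16\Gamma}\ge\frac\alpha{256\Gamma^2}.$$

The sum has at most $M$ terms. $\square$

### A.4 From Swap Invariance to Independence

**Lemma 3.** If $G$ consists of all unions of blocks of $\Pi$ and $\Delta(G)<\alpha$, then $\Pi$ is $2\sqrt\alpha$-complete.

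*Proof.* Let $\psi$ be a unit vector in a tensor product of $s$ real Hilbert spaces. Let $\omega(\psi)$ be the supremum of its squared inner products with unit product vectors. On two copies of the space, let $S_i$ exchange the two $i$-th factors, and put

$$T(\psi)=\Big\lVert\prod_{i=1}^s\frac{\mathrm{Id}+S_i}2(\psi\otimes\psi)\Big\rVert^2.$$

We use the product test bound $T(\psi)\le(2+\omega(\psi)^2)/3$. This form and the following induction are due to Soleimanifar and Wright [2022].

For $s=1$ both sides equal 1. Otherwise, take a singular value decomposition $\psi=\sum_i\sqrt{\lambda_i}\,a_i\otimes b_i$ across the first factor, with $\lambda_1$ largest. The first projection produces a term $\lambda_i(a_i\otimes a_i)\otimes(b_i\otimes b_i)$ for each $i$, and a term of squared norm $\lambda_i\lambda_j$ for each $i<j$. Their first factors are orthogonal, so they stay orthogonal under the other projections. Using $\omega(\psi)\ge\lambda_1\omega(b_1)$ and induction,

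$$T(\psi)\le\lambda_1^2T(b_1)+\sum_{i>1}\lambda_i^2+\sum_{i<j}\lambda_i\lambda_j\le\frac{\omega(\psi)^2}3+\frac12+\frac{\lambda_1^2+3\sum_{i>1}\lambda_i^2}6.$$

The last numerator is at most $(\sum_i\lambda_i)^2=1$, which proves the bound.

Now take $\psi$ to be the square root of the density of $P$, with one $L^2$ space for each block. By (6),

$$T(\psi)=\mathbb E_g\int\sqrt{\mu(\xi)\mu(g\xi)}=\mathbb E\sqrt{1-\tau_\theta^2}\ge1-\Delta(G).$$

Thus $\omega(\psi)\ge\omega(\psi)^2>1-3\alpha$. Choose unit vectors $a_C$ with $\langle\psi,\bigotimes_Ca_C\rangle^2\ge1-4\alpha$, and let $Q$ have density $\prod_Ca_C^2$. Then

$$\mathrm{TV}(P,Q)^2\le1-\Big(\int\sqrt{PQ}\Big)^2\le4\alpha.\qquad\square$$

### A.5 Proof of Theorem 1

*Safety.* Initially $G$ contains every independent cut. Suppose this is still true at the start of a round, and condition on the past and on $\beta$. Call $e$ *null* if $\chi_e(g)=-1$ for some independent cut $g$.

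For a null $e$, this $g$ preserves $\mu$ and, by (P2), negates $f_e$. So $f_e$ has a symmetric law. Conditionally on the values $|f_e(\xi_k')|$, Hoeffding's inequality bounds the probability of (4) by $2e^{-\ell}$.

If no null $e$ is flagged, the next group again contains every independent cut. Safety therefore fails with probability at most $2RMe^{-\ell}\le\delta/3$. This argument does not use (1).

*Completeness.* There are at most $2^{p^2}$ subgroups, and each is fitted at most once. We may regard the cuts $g_k$ as drawn in advance for all of them. Apply Lemma 1 with $\delta'=2^{-p^2}\delta/6$. Except with probability $\delta/3$, every possible fit has $\mathbb E(\tau_\beta-\tau_\theta)^2\le\eta$. Condition on fitting data with this property.

Consider a round that starts with $\Delta(G)\ge\alpha$. Take $e$ from Lemma 2, and write $a=\mathbb Ef_e$ and $v=\mathbb Ef_e^2$. Then $Na^2/v\ge32\ell$. Chebyshev's and Markov's inequalities give

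$$\Pr\Big(\Big|\sum_kf_e(\xi_k')\Big|\le\frac{N|a|}2\Big)\le\frac18,\qquad\Pr\Big(\sum_kf_e(\xi_k')^2\ge4Nv\Big)\le\frac14.$$

Outside these events, (4) holds. So $G$ shrinks with conditional probability at least $1/2$.

Call a round *good* if it starts with $\Delta(G)<\alpha$ or if $G$ shrinks during it. The number of good rounds stochastically dominates a $\mathrm{Bin}(R,1/2)$ variable. It is therefore at least $p$, except with probability $e^{-R/8}\le\delta/3$.

The group always contains $V$, so it shrinks at most $p-1$ times. Hence some round starts with $\Delta(G)<\alpha$. By Lemma 3 the partition at that round is $\varepsilon$-complete, and the output is a coarsening of it.

*Running time.* For rational $\beta$, both $f_e$ and (4) can be evaluated exactly, because $\lfloor\kappa\rfloor$ is computable from $\kappa^2$. It remains to minimize (2), whose infimum need not be attained.

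Take $\beta_1$ with $\mathcal L(\beta_1)\le\inf\mathcal L+1/4\le N_0$. Then $\langle\beta_1,Z_k\rangle\ge-N_0$ for all $k$. Let $c_k$ be $\min(\langle\beta_1,Z_k\rangle,8N_0)$, rounded down to a multiple of $1/(8N_0)$. The system $\langle\beta,Z_k\rangle\ge c_k$ is feasible and has polynomial encoding length, so it has a solution of polynomial encoding length.

The logistic loss is decreasing, 1-Lipschitz, and at most $1/(8N_0)$ at $8N_0$. That solution therefore has loss at most $\inf\mathcal L+1/2$. It suffices to minimize the convex function $\mathcal L$ within $1/2$ over a ball of radius $2^{\mathrm{poly}}$. The ellipsoid method does so in polynomial time [Grötschel et al., 1988]. $\square$

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* A safe partition refines the components. If it refines them strictly, one of its blocks is a cut that splits a component. Under the hypothesis of (a), the partition is then not $\varepsilon$-complete.

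For (b), run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(2p+2)$ and failure probability $\delta/2$. The blocks have at most $k$ nodes. Each $Q_C$ in Definition 1 is within $\varepsilon'$ of $P_C$, so $\mathrm{TV}(P,\bigotimes_CP_C)\le\varepsilon/2$. Empirical frequencies estimate every $P_C$ within $\varepsilon/(2p)$ in the stated time, except with probability $\delta/2$. $\square$

*Corollary 2.* Let $s=|S|$. Given any value of $X_S$, the other variables form an Ising model with the same couplings. Let $n'$ be the sample size in Theorem 1 for accuracy $\varepsilon/2$ and failure probability $\delta2^{-s-1}$.

Draw $O(2^s\varepsilon^{-1}(n'+s+\log(1/\delta)))$ samples. By a Chernoff bound, except with probability $\delta/2$, every value of probability at least $\varepsilon2^{-s-1}$ occurs at least $n'$ times. Run Algorithm 1 for each value that occurs this often, and return the finest common coarsening of the outputs. It still refines the components of the graph with $S$ deleted. The omitted values have total probability at most $\varepsilon/2$, and each remaining conditional law is within $\varepsilon/2$ of a product over its blocks. $\square$

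## B Limits of Screening

### B.1 Proof of Theorem 2

*(a)* Index the spins of $A$ as $x_{ji}$, with $1\le j\le r$ and $0\le i<m$. Put

$$Y_j=\sum_i2^ix_{ji},\qquad U=\sum_jY_j.$$

Each $Y_j$ encodes, bijectively, an odd integer of absolute value at most $2^m-1$. Since $r$ is odd, $U$ is odd. Define $U'$ in the same way on $B$, and let

$$P^0\propto e^{-K(U^2+U'^2)},\qquad P^1\propto e^{-K(U^2-UU'+U'^2)}.$$

Both are zero-field Ising models. As $K\to\infty$, $P^0$ becomes uniform on $\{|U|=|U'|=1\}$ and $P^1$ becomes uniform on $\{U=U'=\pm1\}$. We prove strictly stronger bounds for these limits. The claims then hold for large finite $K$.

Fix a set $T$ of fewer than $r$ spins. It misses all spins of some $Y_j$. Under the uniform law, the sum of the other $r-1$ numbers is symmetric and log-concave on the even integers. The weight of $Y_j=y$ given $U=-1$ is thus nonincreasing in $|1+y|$. Hence

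$$\Pr(Y_j=2^m-1\mid U=-1)\le2^{-m}.$$

On all other configurations with $U=-1$, adding 2 to $Y_j$ is an injection into $\{U=1\}$ that preserves the spins in $T$. The sets $\{U=1\}$ and $\{U=-1\}$ have the same size. So the laws $a_\pm$ of $X_{T\cap A}$ given $U=\pm1$ are within distance $2^{-m}$. The same holds for the corresponding laws $b_\pm$ on $B$. In the limit,

$$P^1_T-P^0_T=\tfrac14(a_+-a_-)\otimes(b_+-b_-),$$

and therefore $\mathrm{TV}(P^1_T,P^0_T)\le4^{-m}/2$.

Suppose a law for which $A$ is independent is at distance $d\le1/2$ from the limit of $P^1$. Let $q$ be the law it gives to the signs of $(U,U')$. Then

$$(1/2-d)^2\le q_{++}q_{--}=q_{+-}q_{-+}\le d^2/4,$$

so $d\ge1/3$.

*(b)* Take $P^1$ with $r=3$, put $k=3m$, and add $10k$ isolated spins. Let $J$ be the absolute value of an average of $n$ fair signs. Let $y$ be the largest value with $\Pr(J\ge y)\ge1/(7k^2)$.

There are at least $49k^2$ pairs of isolated spins. Their absolute empirical moments are pairwise independent copies of $J$. By Chebyshev's inequality, one of them is at least $y$, except with probability $1/7$.

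For $i\in A$ and $j\in B$, part (a) shows that $X_iX_j$ is within distance $4^{-m}$ of a fair sign. So all absolute empirical moments between $A$ and $B$ are at most $y$, except with probability

$$k^2\big(1/(7k^2)+n4^{-m}\big)\le1/7+1/21.$$

Both events hold with probability at least $2/3$. If $\lambda<y$, two isolated spins are joined and $\Pi_\lambda$ is unsafe. If $\lambda\ge y$ and $\Pi_\lambda$ is safe, then $A$ is a union of blocks. By (a), $\Pi_\lambda$ is then not $1/4$-complete. $\square$

### B.2 Proof of Theorem 3

Let $\mathsf U$ denote the uniform law. For a matrix $B$ with $\lVert B\rVert_F\le1/2$, comparing each sign with a standard Gaussian gives

$$\mathbb E_{\mathsf U}e^{x^\top By}\le\det(\mathrm{Id}-BB^\top)^{-1/2}\le e^{\lVert B\rVert_F^2}.\tag{9}$$

Write $p=2k$ and fix $\sigma\le1/4$. Consider $P_J(x,y)\propto e^{x^\top Jy}$, where the $k\times k$ matrix $J$ has independent fair entries $\pm\sigma/k$. By (9) and Jensen's inequality, the density $w=dP_J/d\mathsf U$ satisfies $\mathbb E_{\mathsf U}w^2\le2$ and $\mathbb E_{\mathsf U}w^{-1}\le2$. The same holds when one row of $J$ is set to zero.

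*One row cannot be detected.* Fix all rows except row $i$. Let $P_0$ be the model with that row equal to zero, and put $\Sigma=\mathbb E_0yy^\top$. Cauchy–Schwarz against $\mathsf U$ and the subgaussian moments of $v^\top y$ under $\mathsf U$ give $\lVert\Sigma\rVert_{\rm op}=O(1)$ and

$$\log\mathbb E_0\cosh(v^\top y)=\tfrac12v^\top\Sigma v+O(\lVert v\rVert_2^4)\quad\text{for }\lVert v\rVert_2\le1.$$

The model with row $v$ has likelihood ratio $e^{x_iv^\top y}/\mathbb E_0\cosh(v^\top y)$ against $P_0$. Let $v,v'$ be independent random rows. The $\chi^2$ divergence of the $n$-sample mixture from $P_0^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E_{v,v'}\Big(\frac{\mathbb E_0\cosh((v+v')^\top y)}{\mathbb E_0\cosh(v^\top y)\,\mathbb E_0\cosh(v'^\top y)}\Big)^n\le e^{O(n\sigma^4/k^2)}\,\mathbb E_{v,v'}e^{nv^\top\Sigma v'}.$$

Apply (9) with $B=n\sigma^2k^{-2}\Sigma$, whose Frobenius norm is $O(n\sigma^2k^{-3/2})$. There is an absolute $c_1>0$ such that $n\le c_1k^{3/2}/\sigma^2$ implies $\chi^2\le0.01$. The total variation distance is then at most $0.05$.

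Under $P_0$, the method makes $x_i$ a singleton with probability at least $0.9$. Under random $J$, it therefore does so with probability at least $0.85$. By Markov's inequality, with probability at least $0.7$, at least half of the $x$-spins are singletons.

*Such an output is incomplete.* Let $g$ be any set of at least $k/2$ of the $x$-spins. Under uniform pairs, $u_\theta(\xi,g)$ has degree two and second moment at least $2\sigma^2$. The Bonami and Paley–Zygmund inequalities show that $|u_\theta|\ge\sigma$ with probability at least $1/324$. By Cauchy–Schwarz and the bound on $w^{-1}$, this event has $\mu$-probability at least $324^{-2}/4$.

Write $\mu^g$ for the law of $g\xi$. By (6),

$$\mathrm{TV}(\mu,\mu^g)=\mathbb E_\xi|\tau_\theta(\xi,g)|\ge c_2\sigma$$

for an absolute $c_2>0$. If $g$ is independent under $Q$, the swap preserves $Q\otimes Q$, so $\mathrm{TV}(\mu,\mu^g)\le4\,\mathrm{TV}(P_J,Q)$.

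Take $\sigma=5\varepsilon/c_2$. If $n\le c_1k^{3/2}/\sigma^2$, the output fails to be $\varepsilon$-complete with probability at least $0.7$, a contradiction. $\square$

### B.3 Proof of Theorem 4

Write the sampled circuit $F$ with NAND gates. Let $A$ and $B$ be the wires of two copies of $F$, and let $S$ be a further copy of its output bits.

For bits $a,b,c$, the quadratic $ab-2(a+b)(1-c)+3(1-c)$ is nonnegative and vanishes exactly when $c=\mathrm{NAND}(a,b)$. The quadratic $(a-b)^2$ does the same for equality. Let $H$ be the sum of the penalties that enforce all gates and tie both outputs to $S$. In the lossy mode only, add penalties that tie the two inputs together. The law proportional to $e^{-KH}$ is an Ising model.

In both modes, the zeros of $H$ are the configurations $(a_w,b_w,F(w))$ in which the two copies evaluate the same input $w$. As $K\to\infty$, the model converges to the uniform law $P^*$ on these configurations. We can sample $P^*$ without knowing the mode. For large $K$, the polynomially many samples used by the algorithm are within distance $0.01$ of samples from the Ising model.

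In the injective mode there is no edge between $A$ and $B$, so a valid output has no block that meets both.

In the lossy mode, let $Q$ make $X_A$ and $X_B$ conditionally independent given $X_S$. Then

$$1-\mathrm{TV}(P^*,Q)\le2^{-m/2}\sum_{y\in\mathrm{im}F}\sqrt{Q_S(y)}\sum_{w\in F^{-1}(y)}\sqrt{Q(a_w\mid y)\,Q(b_w\mid y)}.$$

By Cauchy–Schwarz, each inner sum is at most 1, and the right side is at most $\sqrt{|\mathrm{im}F|/2^m}\le1/2$. For large $K$, a valid output must therefore have a block that meets both $A$ and $B$.

Checking for such a block distinguishes the two modes with constant advantage, a contradiction. $\square$

## C Generalization

### C.1 The Extended Algorithm

Let $\Phi(\xi)=\phi(x)+\phi(x')$ and $Z(\xi,g)=\Phi(\xi)-\Phi(g\xi)$. The base measures in (5) cancel, so (1) holds.

For $T\subseteq V$, put $\chi_T(g)=(-1)^{|T\cap g|}$ and

$$\Phi_T(\xi)=2^{-p}\sum_{g\subseteq V}\chi_T(g)\Phi(g\xi).$$

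Then $\Phi=\sum_T\Phi_T$ and $\Phi_T(g\xi)=\chi_T(g)\Phi_T(\xi)$. We have $\Phi_T=0$ if $|T|>t$, since each feature involves at most $t$ coordinates. We also have $\Phi_T=0$ if $|T|$ is odd, since exchanging the two whole samples preserves $\Phi$. Each coordinate of $\Phi_T$ can be computed from $O(2^t)$ feature evaluations.

Let $M\le p^t$ be the number of nonempty sets of even size at most $t$. The algorithm maintains a subgroup $G$, initially that of all cuts. The indices $e$ are now the distinct nontrivial restrictions $\chi_e$ to $G$ of the characters of these $M$ sets. Define

$$h_e(\xi)=\sum_{T:\ \chi_T|_G=\chi_e}\langle\beta,\Phi_T(\xi)\rangle.$$

Fit $\beta$ and flag indices by (2), (3), and (4), as before. After each round, intersect $G$ with the kernels of the flagged characters. At the end, put $i$ and $j$ in the same block when no cut in $G$ separates them. All group operations are linear algebra over $\mathbb F_2$.

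### C.2 Proof of Theorem 5

Properties (P1) and (P2) hold by construction. Also, $G$ always contains $V$, so it takes at most $p$ different values.

*The case $t\le3$.* Only sets $T$ of size two occur, so $G$ always consists of the unions of blocks of a partition. Supplement A applies with $M=\binom p2$, $\Gamma=9$, and $\alpha=\varepsilon^2/4$.

*The case $t\ge4$.* The bound $|u_\beta|\le2\sqrt M\kappa\le2\sqrt M(\mathbb E_gu_\beta^2)^{1/2}$ gives (P3) with $\Gamma=2\sqrt M$. Take $\alpha=\varepsilon^2/(16p^4)$. Only Lemma 3 needs to be replaced.

Suppose $\Delta(G)<\alpha$. By (6), $\mathbb E_g\mathrm{TV}(\mu,\mu^g)=\mathbb E|\tau_\theta|\le\sqrt\alpha$. For fixed $g\in G$ and uniform $g'\in G$, the cut $g\triangle g'$ is also uniform. The triangle inequality therefore gives $\mathrm{TV}(\mu,\mu^g)\le2\sqrt\alpha$. Passing to the first sample,

$$\mathrm{TV}(P,P_g\otimes P_{V\setminus g})\le2\sqrt\alpha\qquad\text{for all }g\in G.$$

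If some cut in $G$ separates two nodes, a uniform cut in $G$ does so with probability $1/2$. By a union bound, there are $s=\lceil2\log_2p\rceil$ cuts $g_1,\dots,g_s\in G$ that together separate all such pairs.

Let $P^{(j)}$ be the product of the marginals of $P$ over the partition generated by $g_1,\dots,g_j$, with $P^{(0)}=P$. Then $P^{(j+1)}$ is the product of the marginals of $P^{(j)}$ on the two sides of $g_{j+1}$. Hence

$$\mathrm{TV}(P,P^{(j+1)})\le2\sqrt\alpha+2\,\mathrm{TV}(P,P^{(j)}).$$

It follows that $\mathrm{TV}(P,P^{(s)})\le2^{s+1}\sqrt\alpha\le4p^2\sqrt\alpha=\varepsilon$. So the partition defined by $G$ is $\varepsilon$-complete, and shrinking $G$ only coarsens it.

In both cases, A.5 now proves safety and completeness, and it proves the time bound for integer-valued features. Substituting $M$, $\Gamma$, and $\alpha$ into the parameters of A.1 gives the stated sample sizes. $\square$
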